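# The Minimax Probability of Misdating a Break in High-Dimensional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A panel of $N$ series and $T$ periods has $r_a$ strong factors before an unknown date and $r_b\ge r_a$ after it. The two loading matrices together have rank $m$. Suppose the factors are sub-Gaussian with bounded conditional densities, and the errors are sub-Gaussian and independent of the factors. We show that the minimax probability of missing the exact break date is of order
$$\left(\frac{1+(r_b-r_a)\log n}{n}\right)^{(m-r_a)/2},\qquad n=\min(N,T^2),$$
whatever the relative size of $N$ and $T$. A penalized principal components estimator attains this order. For i.i.d. Gaussian factors and errors with $r_b>r_a$, we obtain the exact leading constant when $N=o(T^2)$. In that model, least squares loses a power of $N$ when $N=O(T)$. If the loading spaces are nested and $N\log T=o(T^2)$, its break fraction converges to the left end of the search interval.

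JEL Classification: C13, C33, C38

Keywords: Break Date, Latent Factor Model, Minimax Lower Bound, Principal Components, Structural Break

## 1 Introduction

Large factor models are often used to ask when a new source of comovement entered the economy. Cheng, Liao, and Schorfheide (2016, henceforth CLS) estimate the numbers of factors before and after an unknown break, and then date the break by least squares. They prove consistency for the break fraction under a rank condition, and leave the integer date open. In their study of the Great Recession, least squares selects the first month of every search interval, and they suggest that the rank condition may fail. This raises three questions. How small can the probability of a wrong date be made? Does adding series always reduce it? Is least squares the right criterion when the number of factors changes?

Later work has shown that the exact date can be recovered with probability tending to one. Such results do not give the speed of convergence, and so cannot rank consistent estimators. This paper determines the optimal speed.

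Our first result gives matching upper and lower bounds on the probability of misdating. The probability decays polynomially, with an exponent equal to half the number of loading directions that are new after the break. The effective sample size is $\min(N,T^2)$. Under unknown serial correlation of the errors, series in excess of $T^2$ therefore do not improve the worst-case order of any procedure. The upper bound requires a fixed number of strong factors, sub-Gaussian tails, bounded conditional factor densities, and independence of factors and errors. It allows serial and cross-sectional dependence and does not restrict $N/T$.

Our other results concern emerging factors in the i.i.d. Gaussian model. When $N=o(T^2)$, we find the exact constant in the minimax probability. It is approached by charging each period a BIC penalty for each factor that it uses. Least squares omits this charge. When $N=O(T)$, its exponent is at most $(m-r_b)/2$, whereas the optimal exponent is $(m-r_a)/2$. When the rank condition of CLS fails and $N\log T=o(T^2)$, its break fraction converges to the left endpoint, as in their application.

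The closest earlier work is Duan, Bai, and Han (2023). They prove that a quasi-maximum likelihood estimator finds the exact date with probability tending to one if the loading space changes and $N/T$ has a positive finite limit. Duan, Bai, and Han (2026) treat multiple breaks. We borrow their use of the singular covariance matrices of full-sample principal components, and our penalty makes explicit a $\log N$ term that is implicit in their log-determinant criterion. They also report simulations in which least squares is inconsistent for nested loading spaces. Baltagi, Kao, and Wang (2017) obtain a stochastically bounded dating error. Ma and Su (2018) and Bai, Han, and Shi (2020) obtain exact recovery with a constant number of factors. Gurdogan and Menz (2026) give a pathwise threshold for consistency of the break fraction. To our knowledge, none of these papers gives a minimax rate for the probability of misdating.

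Three other results are related. Reale, Price, and Robertson (2026) study the same loss for mean breaks in panels, where the decay is exponential. Like them, we obtain lower bounds by comparing adjacent dates. Polynomial upper bounds with rank-dependent exponents are familiar in the classification of low-rank Gaussian signals with known covariances (Huang, Qiu, and Calderbank, 2016). Finally, Bai (2003) shows that principal components estimate a factor at rate $\min(\sqrt N,T)$. We show that this scale limits every estimator of the date in our class.

Section 2 introduces the model and Section 3 the estimators. Section 4 states the theorems, and Section 5 relates them to the application in CLS. Section 6 concludes. The Appendix contains the proofs. Numbered references to CLS follow their November 2015 version.

## 2 A Factor Model with an Unknown Break Date

### 2.1 Data and Assumptions

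We observe $X_t\in\mathbb R^N$, $t=1,\dots,T$, where
$$X_t=\begin{cases}\Lambda F_t+e_t,& t\le T_0,\quad F_t\in\mathbb R^{r_a},\\ \Psi F_t+e_t,& t>T_0,\quad F_t\in\mathbb R^{r_b}.\end{cases}\tag{2.1}$$
Fix $0<\underline\pi<\overline\pi<1$, and put $\underline T=\lfloor\underline\pi T\rfloor$ and $\overline T=\lfloor\overline\pi T\rfloor$. The date $T_0$ lies in $\mathcal T=\{\underline T,\dots,\overline T\}$. The integers $1\le r_a\le r_b\le m\le r_a+r_b$ are fixed. Disappearing factors are covered by reversing time.

Let $X$ and $E$ be the $T\times N$ matrices with rows $X_t'$ and $e_t'$. Let $F$ be the vector that stacks all the $F_t$. A subscript $J$ on a matrix selects the rows in $J$. We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms. A random vector $\xi$ is *$K$-sub-Gaussian* if $\mathbb E\exp(a'\xi)\le\exp(K|a|^2/2)$ for all $a$.

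**Assumption L.** The matrices $N^{-1/2}\Lambda$, $N^{-1/2}\Psi$, and $N^{-1/2}(\Lambda,\Psi)$ have ranks $r_a$, $r_b$, and $m$. Their nonzero singular values lie in $[1/K,K]$. □

**Assumption F.** The vector $F$ is $K$-sub-Gaussian. For every $t$ and unit vector $a$, the conditional law of $a'F_t$ given $(I-aa')F_t$ and $(F_s)_{s\ne t}$ has a density bounded by $K$. □

**Assumption E.** The vector $\operatorname{vec}(E)$ is $K$-sub-Gaussian and independent of $F$. □

Assumption F holds for centered Gaussian factors whose joint covariance has eigenvalues in $[1/K,K]$. Assumption E holds for centered Gaussian errors, independent of the factors, whose joint covariance has eigenvalues at most $K$. Both cover the autoregressive processes simulated by CLS. For exact constants and for least squares we use a special case.

**Assumption G.** The entries of $F$ are i.i.d. $N(0,1)$. The entries of $E$ are i.i.d. $N(0,\sigma^2)$ and independent of $F$, with $\sigma>0$ fixed. □

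### 2.2 Two Rank Differences

Define
$$d=m-r_a,\qquad d_0=m-r_b,\qquad q=r_b-r_a=d-d_0 .$$
The rank $m$ is the finite-$N$ counterpart of $\operatorname{rank}(\Sigma^+_{\Lambda\Psi})$ in CLS. Their Assumption ID(i), which identifies a break, corresponds to $d\ge1$. Their Assumption ID\*, which they use to date it, corresponds to $d_0\ge1$.

These integers also govern accuracy. A post-break observation resembles a pre-break one when $d$ of its factor coordinates happen to be near zero. The opposite resemblance requires only $d_0$ small coordinates. If $d>d_0$, an observation close to both loading spaces is thus much more likely to be pre-break. A good estimator must use this asymmetry.

## 3 Estimation of the Break Date

### 3.1 A Penalized Estimator

Let $n=\min(N,T^2)$. The periods in $J_a=\{1,\dots,\underline T\}$ precede the break, and those in $J_b=\{\overline T+1,\dots,T\}$ follow it.

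**Algorithm 1.**

1. Let $\widehat m$, $\widehat r_a$, and $\widehat r_b$ be the numbers of singular values of $X$, $X_{J_a}$, and $X_{J_b}$ that exceed $n^{-1/8}\sqrt{NT}$.
2. Let $\widehat V$ contain the leading $\widehat m$ right singular vectors of $X$, and put $\widehat g_t=N^{-1/2}\widehat V'X_t$.
3. For $i\in\{a,b\}$, let $\widehat P_i$ project on the leading $\widehat r_i$ eigenvectors of $\sum_{t\in J_i}\widehat g_t\widehat g_t'$. Put $a_t=|(I-\widehat P_a)\widehat g_t|$ and $b_t=|(I-\widehat P_b)\widehat g_t|$.
4. For a constant $\kappa>0$, choose
$$\widehat T_\kappa\in\arg\min_{k\in\mathcal T}\ \sum_{t\le k}\Big(a_t^2+\kappa\widehat r_a\frac{\log n}{n}\Big)+\sum_{t>k}\Big(b_t^2+\kappa\widehat r_b\frac{\log n}{n}\Big).\tag{3.1}$$

When $n=N$, multiplying (3.1) by $N$ restores the units of the data. Each period then pays $\kappa\log N$ per factor. For $\kappa=\sigma^2$, this is the BIC penalty of a cross-sectional regression.

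### 3.2 Least Squares

Let $S_r(M)$ be the sum of the $r$ largest eigenvalues of a symmetric matrix $M$. With the true numbers of factors, the estimator in equation (3.19) of CLS is a minimizer $\widehat T_{LS}$ over $\mathcal T$ of
$$\mathrm{SSR}(k)=\|X\|_F^2-S_{r_a}(X_{1:k}'X_{1:k})-S_{r_b}(X_{k+1:T}'X_{k+1:T}).\tag{3.2}$$

## 4 Asymptotic Theory

### 4.1 The Minimax Rate

Let $\mathcal P_K$ contain all models (2.1) with the given $(r_a,r_b,m)$ and $T_0\in\mathcal T$ that satisfy Assumptions L, F, and E. Put
$$\rho_n=\left(\frac{1+q\log n}{n}\right)^{d/2}.$$

**Theorem 1.** *Fix $K\ge25$. There is a $\kappa_0$ such that, for every fixed $\kappa\ge\kappa_0$ and all sufficiently large $\min(N,T)$,*
$$c\,\rho_n\ \le\ \inf_{\widetilde T}\sup_{\mathcal P_K}\Pr(\widetilde T\ne T_0)\ \le\ \sup_{\mathcal P_K}\Pr(\widehat T_\kappa\ne T_0)\ \le\ C\rho_n .$$
*The infimum is over all estimators. The positive constants $\kappa_0$, $c$, and $C$ depend only on $K,r_a,r_b,m,\underline\pi,\overline\pi$, except that $C$ also depends on $\kappa$.*

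The logarithm is present exactly when the number of factors changes. If $d=0$, the minimax probability stays bounded away from zero.

For $N\le T^2$, the lower bound uses i.i.d. Gaussian factors and errors with known, bounded loadings. These models satisfy Assumptions A\*, B, C\*, and D of CLS.

For $N>T^2$, the errors at one date have correlations of order $T^{-1/2}$ with the errors at the other dates. This conceals a displacement of order $1/T$ in that date's factor. The construction satisfies Assumptions A\*, C\*, and D of CLS. Its loadings are Gaussian draws, so they lack the uniform bound in Assumption B. Its error covariances are absolutely summable on average over dates, as CLS require, but not uniformly in the date. We do not claim the $T^2$ barrier under either uniform restriction.

### 4.2 The Exact Constant for Emerging Factors

Let $\Delta$ be the product of the $d$ nonzero eigenvalues of $N^{-1}\Psi'(I-P_\Lambda)\Psi$, where $P_\Lambda$ projects on the columns of $\Lambda$. Define
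$$\rho^*(\kappa)=\frac{1}{\Gamma(1+d/2)\sqrt\Delta}\left(\frac{\kappa q\log N}{2N}\right)^{d/2}.$$

**Theorem 2.** *Suppose Assumptions L and G hold, $r_b>r_a$, and $N,T\to\infty$.*

*(a) Every estimator, even one that knows $\Lambda$, $\Psi$, and $\sigma$, satisfies*
$$\max_{T_0\in\mathcal T}\Pr(\widetilde T\ne T_0)\ge(1-o(1))\,\rho^*(\sigma^2).$$

*(b) If $N=o(T^2)$ and $\kappa>\sigma^2$ is fixed, then*
$$\max_{T_0\in\mathcal T}\Pr(\widehat T_\kappa\ne T_0)\le(1+o(1))\,\rho^*(\kappa).$$

Since $\kappa$ can be arbitrarily close to $\sigma^2$, the constant in (a) is sharp when $N=o(T^2)$. In this range, estimating the loadings and the three ranks costs nothing to first order.

### 4.3 The Loss from Least Squares

**Theorem 3.** *Suppose Assumptions L and G hold, $r_b>r_a$, $N,T\to\infty$, and $T_0/T\to\pi_0\in(\underline\pi,\overline\pi)$.*

*(a) If $N=O(T)$, then eventually $\Pr(\widehat T_{LS}\ne T_0)\ge cN^{-d_0/2}$ for some $c>0$.*

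*(b) If $d_0=0$ and $N\log T=o(T^2)$, then $\widehat T_{LS}/T\to_p\underline\pi$.*

Under the conditions of (a), the error probability of least squares exceeds that of $\widehat T_\kappa$, for any fixed $\kappa>\sigma^2$, by a factor of order at least $N^{q/2}(\log N)^{-d/2}$. This holds even under Assumption ID\*. Part (b) shows that Assumption ID\* cannot be dropped from the consistency result for least squares, although by Theorem 1 it is not needed for dating.

## 5 Implications for Dating the Great Recession

CLS find one pre-break factor and, in most specifications, two post-break factors. For these numbers, Assumptions L and G with $N=O(T)$ give the following misdating probabilities.

| Loading spaces | $m$ | Optimal order | Least squares |
|---|---|---|---|
| Nested | 2 | $(\log N/N)^{1/2}$ | tends to one |
| Not nested | 3 | $\log N/N$ | at least $cN^{-1/2}$ |

Table 4 of CLS uses windows of $\pm3$, $\pm6$, and $\pm9$ months around 2007:M12. Least squares returns 2007:M9, 2007:M6, and 2007:M3, the left endpoint each time. Theorem 3(b) supplies a mechanism. With nested spaces, assigning a pre-break period to the later regime loses no signal and allows $q$ more directions of noise to be fitted. The theorem is asymptotic and assumes i.i.d. errors, so this agreement is suggestive and is not a test of nesting.

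## 6 Conclusion

Under Assumptions L, F, and E, the best attainable order of the misdating probability is determined by the three ranks and by $\min(N,T^2)$. A per-period penalty on the number of factors attains it. Two questions remain open: whether quasi-maximum likelihood attains the same order, and what the rate is for $N\gg T^2$ when the loadings are uniformly bounded.

# Appendix

## A Auxiliary Results

### A.1 Notation and Standard Bounds

Constants $c,C>0$ may change between lines, and $\min(N,T)$ is large throughout. The $\ell$-th largest singular value is $s_\ell(\cdot)$, and $v_d$ is the volume of the unit ball in $\mathbb R^d$. Put
$$\eta=n^{-1/2}=\max(N^{-1/2},T^{-1}),\qquad \delta^2=N^{-1}+T^{-1}\le2\eta .$$

Let $V$ be an $N\times m$ orthonormal basis of the columns of $(\Lambda,\Psi)$, and let $Q=I-VV'$. Write $\Lambda=\sqrt N\,VA$ and $\Psi=\sqrt N\,VB$. Let $\mathcal A,\mathcal B\subset\mathbb R^m$ be the column spaces of $A$ and $B$. Then
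$$X=\sqrt N\,GV'+E,$$
where $G$ has rows $g_t'$, with $g_t=AF_t$ for $t\le T_0$ and $g_t=BF_t$ for $t>T_0$.

Since $AA'+BB'\succeq K^{-2}I$, the matrices $(I-P_{\mathcal A})B$ and $(I-P_{\mathcal B})A$ have ranks $d$ and $d_0$, with nonzero singular values in $[1/K,K]$. For $t>T_0$, let $y_t\in\mathbb R^d$ be the coordinates of $F_t$ along an orthonormal basis of the row space of the first matrix. For $t\le T_0$, define $y_t\in\mathbb R^{d_0}$ from the second. Then
$$\operatorname{dist}(g_t,\mathcal A)=|Ry_t|\quad(t>T_0),\qquad K^{-1}|y_t|\le\operatorname{dist}(g_t,\mathcal B)\le K|y_t|\quad(t\le T_0).\tag{A.1}$$
Here $R$ is $d\times d$, has singular values in $[1/K,K]$, and satisfies $(\det R)^2=\Delta$.

We use three standard bounds. First, if $Z$ is $p\times p'$ and $\operatorname{vec}(Z)$ is $C$-sub-Gaussian, then
$$\Pr(\|Z\|>x)\le e^{-cx^2}\quad\text{for }x\ge C\sqrt{p+p'}.\tag{A.2}$$
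This follows from a union bound over nets of the two spheres, which needs no independence (Vershynin, 2018, Section 4.4).

Second, let $\xi\in\mathbb R^p$ collect orthonormal coordinates of some of the $F_t$. By Assumption F and successive conditioning, its density given all remaining coordinates is at most $K^p$. Since $v_p\le(2\pi e/p)^{p/2}$,
$$\Pr(|\xi|\le x\sqrt p)\le(Cx)^p.\tag{A.3}$$

Third, let $M\succeq0$ have rank $r$ and smallest nonzero eigenvalue $\gamma$, and let $\widehat M$ be symmetric. The projectors on their leading $r$ eigenvectors satisfy the Davis–Kahan bound
$$\|\widehat P-P\|\le2\|\widehat M-M\|/\gamma.\tag{A.4}$$

### A.2 Accuracy of the Principal Components

Put $z_t=V'e_t$ and
$$w_t=|z_t|+\frac{|G'EQe_t|}{N+T}+\frac{|e_t|}{\sqrt N}+|F_t| .$$
For a set $I$ of $j$ dates, a bar denotes the root mean square over $I$. For example, $\bar w^2=j^{-1}\sum_{t\in I}w_t^2$ and $\bar y^2=j^{-1}\sum_{t\in I}|y_t|^2$.

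Let $\mathcal E_1$ be the event that $\|E\|\le C\sqrt{N+T}$ and $\|EV\|\le C\sqrt T$. Let $\mathcal E$ be its intersection with the event
$$\|G\|\le C\sqrt T,\qquad\min\{s_{r_a}(G_{J_a}),\,s_{r_b}(G_{J_b}),\,s_m(G)\}\ge c\sqrt T .$$

**Lemma 1.** *Under Assumptions L, F, and E, $\Pr(\mathcal E^c)\le Ce^{-cT}$, and the following hold.*

*(a) On $\mathcal E$, the three ranks are estimated correctly and, for all $t$,*
$$|a_t-\operatorname{dist}(g_t,\mathcal A)|+|b_t-\operatorname{dist}(g_t,\mathcal B)|\le C\eta w_t .$$

*(b) For any fixed set of $j$ dates and any $x\ge C$, $\Pr(\mathcal E_1,\ \bar w^2>x)\le4e^{-cjx}$.*

*(c) If $N=o(T^2)$, there is a nonrandom $\epsilon_{NT}\to0$ such that, outside an event of probability at most $Ce^{-c\sqrt T}$, we have $a_t\le\eta(|z_t|+\epsilon_{NT}w_t)$ for all $t\le T_0$.*

**Proof.** The upper bounds in $\mathcal E$ follow from (A.2). Let $\mathbf F_i$ have rows $F_t'$, $t\in J_i$. By (A.2), $\|\mathbf F_i\|\le C_0\sqrt{|J_i|}$ except with probability $e^{-cT}$. For a fixed unit vector $a$ and a small constant $x$, (A.3) gives $\Pr(|\mathbf F_ia|\le x\sqrt{|J_i|})\le e^{-|J_i|}$. A net of mesh $x/(2C_0)$ has bounded size. Hence $\mathbf F_i'\mathbf F_i\succeq cTI$ except with probability $Ce^{-cT}$. The lower bounds in $\mathcal E$ follow, the last because $G'G\succeq cT(AA'+BB')$.

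(a) On $\mathcal E$ we have $\|E\|/\sqrt{NT}\le C\delta\le Cn^{-1/4}$. Weyl's inequality shows that the ranks are correct. It also gives $X'X\widehat V=\widehat VD$ with $D\succeq cNT\,I$. Since $QX'=QE'$,
$$Q\widehat V=QE'X\widehat VD^{-1}.\tag{A.5}$$
As $\|X\widehat VD^{-1}\|\le C/\sqrt{NT}$, we get $\|Q\widehat V\|\le C\delta$. Thus $H=\widehat V'V$ has singular values in $[1-C\eta,1]$, and
$$\|E\widehat V\|\le\|EV\|+\|E\|\,\|Q\widehat V\|\le C\sqrt{NT}\,(N^{-1/2}+\delta^2)\le C\sqrt{NT}\,\eta .$$

Write $\widehat g_t=Hg_t+u_t$, where $u_t'$ is row $t$ of $U=E\widehat V/\sqrt N$. Then $\|U\|\le C\sqrt T\eta$. By (A.5),
$$u_t=N^{-1/2}Hz_t+D^{-1}HG'EQe_t+N^{-1/2}D^{-1}(E\widehat V)'EQe_t ,$$
and therefore
$$|u_t|\le N^{-1/2}|z_t|+C(\delta^2+\eta\delta)w_t\le C\eta w_t.\tag{A.6}$$

Applying (A.4) with $M=HG_{J_a}'G_{J_a}H'$ gives
$$\theta:=\|\widehat P_a-P_{H\mathcal A}\|\le CT^{-1}\big(\|G_{J_a}'U_{J_a}\|+\|U\|^2\big)\le C\eta.\tag{A.7}$$
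Now
$$|a_t-\operatorname{dist}(Hg_t,H\mathcal A)|\le\theta|g_t|+|u_t|,\tag{A.8}$$
and $\operatorname{dist}(Hg_t,H\mathcal A)$ is within $C\eta|g_t|$ of $\operatorname{dist}(g_t,\mathcal A)$. Since $|g_t|\le Kw_t$, the bound for $a_t$ follows. The proof for $b_t$ is the same.

(b) Condition on $E$ in $\mathcal E_1$. The matrix $EQE_I'/(N+T)$ has norm at most $C$. Hence the $mj$ entries of $G'EQE_I'/(N+T)$ form a $C$-sub-Gaussian vector, and (A.2) with $p'=1$ bounds its length. For the other three terms of $w_t$, apply (A.2) unconditionally to the stacked $z_t$, $e_t$, and $F_t$.

(c) Here $\eta=N^{-1/2}$ and $\delta^2=o(\eta)$. On $\mathcal E$,
$$\|G_{J_a}'U_{J_a}\|\le N^{-1/2}\|G_{J_a}'E_{J_a}V\|+CT\delta^2 .$$
Given $F$ with $\|G\|\le C\sqrt T$, the $m\times m$ matrix $T^{-1/2}G_{J_a}'E_{J_a}V$ is $C$-sub-Gaussian. Its norm exceeds $T^{1/4}$ with probability at most $e^{-c\sqrt T}$. Otherwise (A.7) gives $\theta\le C(\eta T^{-1/4}+\delta^2+\eta^2)=o(\eta)$. Combine this with (A.6) and (A.8), using $g_t\in\mathcal A$. □

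### A.3 Overlap of Two Nearly Singular Gaussian Laws

For measures with densities $p$ and $p'$, let $\operatorname{ov}=\int\min(p,p')$. The two error probabilities of any test between two laws sum to at least their overlap. Applying a common Markov kernel cannot decrease the overlap.

**Lemma 2.** *Let $\mu_a^\varepsilon=N(0,AA'+\varepsilon^2I_m)$ and $\mu_b^\varepsilon=N(0,BB'+\varepsilon^2I_m)$. Uniformly under Assumption L, as $\varepsilon\to0$,*
$$\operatorname{ov}(\mu_a^\varepsilon,\mu_b^\varepsilon)\ge\begin{cases}c\,\varepsilon^d,&q=0,\\[4pt] (1-o(1))\dfrac{\{q\varepsilon^2\log(1/\varepsilon)\}^{d/2}}{\Gamma(1+d/2)\sqrt\Delta},&q\ge1.\end{cases}$$

**Proof.** Let $x_1$ and $x_2$ be the coordinates of $x$ in $\mathcal A$ and $\mathcal A^\perp$. The two densities satisfy
$$p_a(x)\ge c\,\varepsilon^{-d}\exp\Big(-\frac{K^2|x_1|^2}{2}-\frac{|x_2|^2}{2\varepsilon^2}\Big),\qquad p_b(x)\le C\varepsilon^{-d_0}.$$
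On $\mathcal R=\{|x_1|\le M,\ |x_2|\le r\}$ we thus have $p_a/p_b\ge c_M\,\varepsilon^{-q}e^{-r^2/(2\varepsilon^2)}$.

Under $\mu_b^\varepsilon$, the vector $x_2$ is $N(0,RR'+\varepsilon^2I_d)$, and $\mathbb E(|x_1|^2\mid x_2)\le C$ for $|x_2|\le1$. As $r,\varepsilon\to0$, Markov's inequality gives
$$\mu_b^\varepsilon(\mathcal R)\ge\Big(1-\frac C{M^2}\Big)(1-o(1))\frac{v_d\,r^d}{(2\pi)^{d/2}\sqrt\Delta},\qquad\text{where}\quad \frac{v_d\,r^d}{(2\pi)^{d/2}}=\frac{(r^2/2)^{d/2}}{\Gamma(1+d/2)}.$$

If $q=0$, take $r=\varepsilon$ and a large fixed $M$. Then $p_a\ge cp_b$ on $\mathcal R$. This also covers $d=0$, where $x_2$ is absent.

If $q\ge1$, take $r^2=2sq\varepsilon^2\log(1/\varepsilon)$ with $0<s<1$. Then $p_a\ge p_b$ on $\mathcal R$ for small $\varepsilon$, so the overlap is at least $\mu_b^\varepsilon(\mathcal R)$. Let $\varepsilon\to0$, and then let $M\to\infty$ and $s\uparrow1$. □

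### A.4 Sums of Leading Eigenvalues

**Lemma 3.** *Let $M$ and $W$ be symmetric, and let $P_0$ project on the leading $r$ eigenvectors of $M$. Then*
$$0\le S_r(M+W)-S_r(M)-\operatorname{tr}(P_0W)\le r\|W\|^2/\gamma ,$$
*where $\gamma$ is the gap between the $r$-th and $(r+1)$-th eigenvalues of $M$. Only the upper bound requires $\gamma>0$.*

**Proof.** The sum $S_r(M+W)$ is the maximum of $\operatorname{tr}\{P(M+W)\}$ over orthogonal projectors of rank $r$. Taking $P=P_0$ gives the lower bound.

For any such $P$, put $x=\|P-P_0\|_F$. Both $\operatorname{tr}\{P_0(I-P)\}$ and $\operatorname{tr}\{(I-P_0)P\}$ equal $x^2/2$. Hence $\operatorname{tr}\{M(P_0-P)\}\ge\gamma x^2/2$, which is the curvature inequality of Vu and Lei (2013). Also $\operatorname{tr}\{W(P-P_0)\}\le\sqrt{2r}\,\|W\|x$. Maximizing $\sqrt{2r}\,\|W\|x-\gamma x^2/2$ gives the upper bound. □

## B Proofs of the Results in Section 4

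### Proof of Theorem 1

Steps 1 and 2 prove the upper bound, which is trivial for $d=0$. Steps 3 and 4 prove the lower bound.

For the upper bound, let $d\ge1$ and $\tau^2=\kappa q\log n/n$. Since $\Pr(\mathcal E^c)\le Ce^{-cT}\le C\eta^d$, it suffices to bound the error probability on $\mathcal E$.

**Step 1: late dates.** Suppose $\widehat T_\kappa=T_0+j$ with $j\ge1$, and let $I=\{T_0+1,\dots,T_0+j\}$. By (3.1), $\bar a^2\le\bar b^2+\tau^2$. Since $g_t\in\mathcal B$ on $I$, Lemma 1(a) and (A.1) give
$$\Big(j^{-1}\sum_{t\in I}|Ry_t|^2\Big)^{1/2}\le\tau+C\eta\bar w.\tag{B.1}$$
As $\tau\le\eta^{1/2}$, this implies $\bar w^2>1/\eta$ or $\bar y\le C\eta^{1/2}$. By Lemma 1(b) and (A.3), the total probability for $j\ge2$ is at most
$$\sum_{j\ge2}\big\{4e^{-cj/\eta}+(C\eta^{1/2})^{jd}\big\}\le C\eta^d .$$

For $j=1$, put $t=T_0+1$. Obtain $F^\circ$ from $F$ by setting the coordinates $y_t$ to zero, and compute $w^\circ$ from $(F^\circ,E)$ by the formula for $w_t$. On $\mathcal E_1$ we have $|EQe_t|\le C(N+T)$, so $|w_t-w^\circ|\le C|y_t|$. In particular $w^\circ\le Cw_t$, and Lemma 1(b) bounds the $d$-th moment of $w^\circ\mathbf 1_{\mathcal E_1}$ by a constant.

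Substitute $w_t\le w^\circ+C|Ry_t|$ in (B.1) and rearrange. This gives
$$|Ry_t|\le\tau+C\eta(1+w^\circ).$$
The right side is a function of $(F^\circ,E)$. Given these variables, $Ry_t$ has a density bounded by some constant $f\le K^{2d}$. Integrating over the ball and applying Minkowski's inequality, we conclude that
$$\Pr(\mathcal E,\ \widehat T_\kappa>T_0)\le f\,v_d\,(\tau+C\eta)^d+C\eta^d.\tag{B.2}$$

**Step 2: early dates.** Suppose $\widehat T_\kappa=T_0-j$ with $j\ge1$, and let $I=\{T_0-j+1,\dots,T_0\}$. Now $\bar b^2+\tau^2\le\bar a^2$ and $g_t\in\mathcal A$ on $I$. Therefore
$$\tau\le\bar a\le C\eta\bar w\qquad\text{and}\qquad\bar y\le C\eta\bar w.\tag{B.3}$$
If $q=0$, then $d_0=d$. The argument of Step 1, applied to the second inequality, gives a total probability of at most $C\eta^d$.

If $q\ge1$, the first inequality gives $\bar w^2\ge c\kappa\log n$, with $c$ independent of $\kappa$. By Lemma 1(b), the total probability is at most $\sum_{j\ge1}4n^{-c\kappa j}$. This is at most $C\eta^d$ once $\kappa\ge\kappa_0$. Together with (B.2), this proves the upper bound.

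**Step 3: lower bound for $N\le T^2$.** Under Assumption G with fixed loadings, let $\mathbb P_k$ be the law of $X$ when $T_0=k$. The product laws $\mathbb P_{k-1}$ and $\mathbb P_k$ differ only in $V'X_k/\sqrt N$. Its law is $\mu_b^\varepsilon$ under the first and $\mu_a^\varepsilon$ under the second, with $\varepsilon=\sigma/\sqrt N$. Thus
$$\mathbb P_{k-1}(\widetilde T\ge k)+\mathbb P_k(\widetilde T<k)\ge\operatorname{ov}(\mu_a^\varepsilon,\mu_b^\varepsilon).$$
Summing over adjacent pairs gives
$$\max_{k\in\mathcal T}\mathbb P_k(\widetilde T\ne k)\ge(1-|\mathcal T|^{-1})\operatorname{ov}(\mu_a^\varepsilon,\mu_b^\varepsilon).\tag{B.4}$$

Take $\sigma=1$. Let $A$ consist of the first $r_a$ columns of $I_m$ and $B$ of the last $r_b$, with the columns rescaled by distinct constants in $[1,2]$. Let the columns of $V$ be normalized indicators of $m$ disjoint groups of nearly equal size. These models belong to $\mathcal P_K$. When $n=N$, Lemma 2 and (B.4) give the bound $c\rho_n$.

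**Step 4: lower bound for $N>T^2$.** Keep these $A$ and $B$, and fix adjacent dates $k-1,k\in\mathcal T$. For parameters $L\in\mathbb R^{N\times m}$, $\omega\in\mathbb R^{T-1}$, and $v\in[1,8]$, set
$$\Lambda=LA,\qquad\Psi=LB,\qquad e_{ik}=\sum_{s\ne k}\omega_se_{is}+\sqrt v\,\xi_i .$$
The factors, the $\xi_i$, and the $e_{is}$ with $s\ne k$ are independent standard normal. Thus $X_t=Lg_t+e_t$, with $g_t=AF_t$ before the break and $g_t=BF_t$ after it.

Under both dates, use the same prior. The entries of $L$ are i.i.d. $N(0,1)$, $\omega\sim N(0,T^{-1}I)$, and $v$ is uniform on $[1,8]$, all independently. Outside a set of prior mass at most $Ce^{-cT}$, we have $|\omega|\le2$ and the singular values of $L/\sqrt N$ lie in $[1/2,2]$. The error covariance then has norm at most $(\sqrt8+2)^2<25$, and the model belongs to $\mathcal P_K$. If $O$ is the overlap of the two mixture laws of $X$, the minimax probability is therefore at least $O/2-Ce^{-cT}$. We bound $O$ by three reductions.

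*Integrating out the loadings.* Put $g=g_k$, and let $G_-$ be $G$ without row $k$. The matrix $G_-$ is independent of $g$ and has the same law under both dates. Given $(G,\omega,v)$, the $N$ series are i.i.d. centered Gaussian vectors in $\mathbb R^T$. With date $k$ placed last, their covariance is
$$\begin{pmatrix}G_-G_-'+I&\zeta\\ \zeta'&s\end{pmatrix},\qquad\zeta=G_-g+\omega,\quad s=|g|^2+|\omega|^2+v .$$
For every $N$, the data are thus generated from $(G_-,\zeta,s)$ by a kernel that does not depend on the date. So $O$ is at least the overlap of the two laws of $(G_-,\zeta,s)$.

*Removing the diagonal entry.* Let $x=G_-^+\zeta$, where $G_-^+$ is the Moore–Penrose inverse. Replacing $s$ by
$$s^*=s-|x|^2=v+\Theta,\qquad\Theta=|\omega|^2+|g|^2-|x|^2,$$
is an invertible change of variables. Consider the event
$$\mathcal G=\{|\omega|\le2,\ \ s_m(G_-)\ge c\sqrt T,\ \ |g|\le T^{1/4}\}.$$
Its probability is at least $1-Ce^{-c\sqrt T}$ under either date. On $\mathcal G$ we have $|x-g|=|G_-^+\omega|\le CT^{-1/2}$, and hence $\Theta\in[-1,5]$. Given $(G_-,g,\omega)$ in $\mathcal G$, the variable $s^*$ therefore has density $1/7$ throughout $[6,7]$.

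Under each date, the law of $(G_-,\zeta,s^*)$ consequently dominates one seventh of a product measure: the law of $(G_-,\zeta)$ restricted to $\mathcal G$, times Lebesgue measure on $[6,7]$. If $O'$ is the overlap of the two laws of $(G_-,\zeta)$, then
$$O\ge O'/7-Ce^{-c\sqrt T}.$$

*Reduction to Lemma 2.* With probability at least $1/2$, we have $\|G_-\|\le C_0\sqrt T$. Put $\varepsilon=1/(C_0T)$, so that $\varepsilon^2G_-G_-'\preceq T^{-1}I$ on this event. Given such a $G_-$, the vector $\zeta$ has the law of
$$G_-(g+\varepsilon Z)+\omega^*,\qquad Z\sim N(0,I_m),\quad\omega^*\sim N(0,\,T^{-1}I-\varepsilon^2G_-G_-'),$$
with $g$, $Z$, and $\omega^*$ independent. This is a common kernel applied to $g+\varepsilon Z$, whose law is $\mu_a^\varepsilon$ or $\mu_b^\varepsilon$. By Lemma 2,
$$O'\ge\tfrac12\operatorname{ov}(\mu_a^\varepsilon,\mu_b^\varepsilon)\ge c\,\{T^{-2}(1+q\log T)\}^{d/2}.$$
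The exponential remainders are negligible against this bound. Since $n=T^2$, the proof is complete. □

### Proof of Theorem 2

Part (a) follows from (B.4) and Lemma 2, because $\varepsilon^2\log(1/\varepsilon)\sim\sigma^2\log N/(2N)$.

For part (b), Assumptions F and E hold after enlarging $K$. Eventually $n=N$, and $\eta=o(\tau)$. Given $(F^\circ,E)$, the vector $Ry_t$ is $N(0,RR')$. Hence (B.2) holds with $f=(2\pi)^{-d/2}\Delta^{-1/2}$, and its right side is $(1+o(1))\rho^*(\kappa)$. The exceptional events in Lemma 1 have probability at most $Ce^{-c\sqrt T}=O(\eta^d)$. It remains to show that early dates have probability $O(\eta^d)$, which is $o(\rho^*(\kappa))$.

Fix $\kappa'<\kappa$ and $0<s<1$ with $s\kappa'>\sigma^2$. By Lemma 1(b), we can choose $C_1$ so that $\Pr(\mathcal E_1,\ \bar w^2>C_1\log N)\le4\eta^{jd}$ for every $j$. If $\widehat T_\kappa=T_0-j$ and $\bar w^2\le C_1\log N$, then (B.3) and Lemma 1(c) imply
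$$\bar z^2\ge\kappa'q\log N\qquad\text{and}\qquad\bar y\le C\eta\sqrt{\log N}.$$
These two events are independent, since the first depends only on $E$ and the second only on $F$.

The variable $j\bar z^2/\sigma^2$ is $\chi^2_{mj}$. By Chernoff's bound, the first event has probability at most $\{(1-s)^{-m/2}\eta^{qs\kappa'/\sigma^2}\}^j$. By (A.3), the second has probability at most $(C\eta\sqrt{\log N})^{jd_0}$. Because $qs\kappa'/\sigma^2+d_0>d$, the product is at most $\eta^{jd}$ for large $N$, uniformly in $j$. Summing over $j\ge1$ completes the proof. □

### Proof of Theorem 3

**Part (a).** Put $Y_a=X_{1:T_0-1}$ and $Y_b=X_{T_0+1:T}$. Write $x=X_{T_0}=\mu+e$, with $\mu=\Lambda F_{T_0}$. Let $\widetilde P_i$ project on the leading $r_i$ eigenvectors of $Y_i'Y_i$, and let $\gamma$ be the gap after the $r_a$-th eigenvalue of $Y_a'Y_a$. Lemma 3 with $W=xx'$ gives
$$\mathrm{SSR}(T_0)-\mathrm{SSR}(T_0-1)\ge|\widetilde P_bx|^2-|\widetilde P_ax|^2-r_a|x|^4/\gamma.\tag{B.5}$$

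The pair $(Y_a,Y_b)$, the factor $F_{T_0}$, and the error $e$ are independent. We restrict them in turn. By Weyl's inequality, (A.4), and $N=O(T)$, with probability tending to one,
$$\gamma\ge cNT,\qquad\|\widetilde P_a-P_\Lambda\|+\|\widetilde P_b-P_\Psi\|\le C\delta\le CN^{-1/2}.$$
With probability at least $cN^{-d_0/2}$, we have $|F_{T_0}|\le2$ and $|y_{T_0}|\le N^{-1/2}$. On these events, (A.1) shows that $|(I-\widetilde P_i)\mu|\le C$ for $i=a,b$. Hence $h=(\widetilde P_b-\widetilde P_a)\mu$ satisfies $|h|\le C$, and
$$\mu'h=|(I-\widetilde P_a)\mu|^2-|(I-\widetilde P_b)\mu|^2\ge-C .$$

Since $r_b>r_a$, there is a unit vector $\nu$ in the range of $\widetilde P_b$ with $\widetilde P_a\nu=0$. Write $e=\alpha\nu+e^\circ$ with $\alpha=\nu'e$. Given $(Y_a,Y_b,F_{T_0})$, the variable $\alpha\sim N(0,\sigma^2)$ is independent of $e^\circ$. By Markov's inequality, with conditional probability at least $1/2$,
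$$|\widetilde P_ae^\circ|^2+|h'e^\circ|+|e^\circ|^2/N\le C .$$

Suppose also that $\alpha\in[M,M+1]$ and $N\ge(M+1)^2$. Then $|x|^4/\gamma\le CN/T\le C$. The right side of (B.5) is at least
$$\mu'h+2h'e+\alpha^2-|\widetilde P_ae^\circ|^2-C\ \ge\ M^2-C(M+1),$$
where $C$ does not depend on $M$. Fix $M$ so that this is positive. The event $\alpha\in[M,M+1]$ has a fixed positive probability. Therefore $\mathrm{SSR}(T_0-1)<\mathrm{SSR}(T_0)$ with probability at least $cN^{-d_0/2}$.

**Part (b).** Here $m=r_b$. Put $Z=XV=\sqrt N\,G+EV$ and $E^\perp=EQ$. These matrices are independent. For every block of rows $J$,
$$X_JX_J'=Z_JZ_J'+E^\perp_JE_J^{\perp\prime}.$$
Let $\varphi(k)=\min_P\|Z_{1:k}(I-P)\|_F^2$, where $P$ ranges over orthogonal projectors of rank $r_a$ on $\mathbb R^m$. Since $Z$ has only $r_b$ columns, (3.2) becomes
$$\mathrm{SSR}(k)=\|E^\perp\|_F^2+\varphi(k)-\psi(k).$$
Here $\psi(k)$ is the total increase in the two eigenvalue sums caused by adding $E^\perp_JE_J^{\perp\prime}$ to $Z_JZ_J'$.

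On $\mathcal E$ we have $0\le\psi(k)\le C(N+T)$ and $\varphi(\underline T)\le\|EV\|_F^2\le CT$. It follows that $\varphi(\widehat T_{LS})\le C(N+T)$. For $k\in\{\underline T,\widehat T_{LS}\}$, we therefore have
$$s_{r_a+1}^2(Z_{1:k})\le\varphi(k)=o(NT),\qquad s_{r_a}^2(Z_{1:k})\ge cNT,\qquad s_m^2(Z_{k+1:T})\ge cNT .$$
The last two bounds hold because the blocks contain $J_a$ and $J_b$. Both eigenvalue gaps are thus at least $cNT$. At these two values of $k$, Lemma 3 gives
$$\psi(k)=\|\Pi_kE^\perp\|_F^2+O\Big(\frac{(N+T)^2}{NT}\Big)=\|\Pi_kE^\perp\|_F^2+o(T).$$
Here $\Pi_k$ is the block-diagonal projector on the leading $r_a$ and $r_b$ left singular vectors of the two blocks of $Z$.

Given $Z$, for each fixed $k\in\mathcal T$, the variable $\|\Pi_kE^\perp\|_F^2/\sigma^2$ is chi-squared with $(r_a+r_b)(N-m)$ degrees of freedom. By Bernstein's inequality and a union bound, the largest deviation from this common mean is $O_p(\sqrt{N\log T}+\log T)=o_p(T)$. Optimality of $\widehat T_{LS}$ then yields
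$$\varphi(\widehat T_{LS})-\varphi(\underline T)\le o_p(T).\tag{B.6}$$

Fix $0<\epsilon<\pi_0-\underline\pi$, and let $J=\{\underline T+1,\dots,\underline T+\lfloor\epsilon T\rfloor\}$. Since $r_a<m$, every admissible $P$ satisfies $\|Z_J(I-P)\|_F^2\ge s_m^2(Z_J)$. Hence
$$\varphi(k)-\varphi(\underline T)\ge s_m^2(Z_J)\qquad\text{for all }k\ge\underline T+\epsilon T .$$
The rows of $Z_J$ are i.i.d. centered Gaussian with covariance at least $\sigma^2I$. So $s_m^2(Z_J)\ge\sigma^2\epsilon T/2$ with probability tending to one. By (B.6), $\Pr(\widehat T_{LS}\ge\underline T+\epsilon T)\to0$. □
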